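# A SHORT PROOF OF THE BENTKUS–GÖTZE BOUND FOR DEGENERATE U-STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $T$ be a bivariate U-statistic of $N$ i.i.d. observations, with a degenerate kernel $\phi$ and a linear part $\phi_1$. Bentkus and Götze (1999) showed that its distribution function has a short Edgeworth expansion with remainder $\mathscr O(N^{-1})$. They assumed that $\mathbf E\phi_1^4$, $\mathbf E|\phi|^3$ and $\mathbf E(\mathbf E\{\phi^2\mid X\})^2$ are finite and that $\phi$ has at least thirteen nonzero eigenvalues, or nine if certain third moments vanish. We give a short, self-contained proof under the same moment conditions. It needs only nine nonzero eigenvalues in all cases, and its constant is a power of the normalized ninth eigenvalue. The main step compares the sample with a Lévy process half of whose variance is Gaussian.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

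*Key words and phrases.* Degenerate U-statistics, Edgeworth expansions, convergence rates, Lindeberg method, infinitely divisible laws.

## 1. Introduction

Consider i.i.d. random variables $X,\overline X,X_1,\dots,X_N$ with distribution $\mu$ on a measurable space $(\mathscr X,\mathscr B)$, and the statistic

$$T=\frac1N\sum_{1\le i<j\le N}\phi(X_i,X_j)+\frac1{\sqrt N}\sum_{1\le i\le N}\phi_1(X_i). \tag{1.1}$$

The functions $\phi$ and $\phi_1$ are real and measurable, $\phi$ is symmetric, and

$$\mathbf E\phi_1(X)=0,\qquad \mathbf E\phi(x,X)=0\quad\text{for all }x. \tag{1.2}$$

Put

$$\beta_s=\mathbf E|\phi_1(X)|^s,\quad \gamma_s=\mathbf E|\phi(X,\overline X)|^s,\quad \sigma^2=\gamma_2,\quad \gamma_{2,2}=\mathbf E\big(\mathbf E\{\phi^2(X,\overline X)\mid X\}\big)^2 .$$

Our standing assumption is that $\beta_4$, $\gamma_3$ and $\gamma_{2,2}$ are finite.

Let $Q$ be the integral operator in $L^2(\mu)$ with kernel $\phi$, and order its eigenvalues so that $|q_1|\ge|q_2|\ge\cdots$. In terms of orthonormal eigenfunctions, $\phi(x,y)=\sum_{j\ge1}q_je_j(x)e_j(y)$ and $\phi_1=\sum_{j\ge0}a_je_j$, where $a_0e_0$ is the component of $\phi_1$ in the null space of $Q$. For a sequence $G=(\eta_j)$ of independent standard normal variables, independent of $X$, set

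$$T_0=\frac12\sum_{j\ge1}q_j(\eta_j^2-1)+\sum_{j\ge0}a_j\eta_j,\qquad \phi(x,G)=\sum_{j\ge1}q_je_j(x)\eta_j .$$

Let $F$ and $F_0$ be the distribution functions of $T$ and $T_0$. Write $\mathrm e\{x\}=e^{ix}$, and denote Fourier–Stieltjes transforms by a hat. The Edgeworth correction $F_1$ is given by

$$\hat F_1(t)=\frac{(it)^3}{6\sqrt N}\,\mathbf E\big(\phi_1(X)+\phi(X,G)\big)^3\mathrm e\{tT_0\},\qquad F_1(x)=\frac i{2\pi}\int_{\mathbb R}\mathrm e\{-tx\}\hat F_1(t)\frac{dt}t. \tag{1.3}$$

If $q_9\neq0$, the integral converges absolutely by (2.2) below. The quantity of interest is

$$\Delta_N=\sup_x|F(x)-F_0(x)-F_1(x)|.$$

The letters $c,c_1$ stand for positive absolute constants.

**THEOREM 1.1.** *If $q_9\ne0$, then*

$$\Delta_N\le\frac1N\Big(\frac\sigma{|q_9|}\Big)^{c}\Big(\frac{\beta_4}{\sigma^4}+\frac{\gamma_3}{\sigma^3}+\frac{\gamma_{2,2}}{\sigma^4}\Big). \tag{1.4}$$

Since $x^c\le e^{cx}$ and $|q_{13}|\le|q_9|$, this contains both parts of Theorem 1.1 of Bentkus and Götze (1999), a paper cited below as BG.

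**COROLLARY 1.2** (Bentkus and Götze). (i) *If $q_{13}\ne0$, then*

$$\Delta_N\le\frac1N\exp\Big\{\frac{c\sigma}{|q_{13}|}\Big\}\Big(\frac{\beta_4}{\sigma^4}+\frac{\beta_3^2}{\sigma^6}+\frac{\gamma_3}{\sigma^3}+\frac{\gamma_{2,2}}{\sigma^4}\Big).$$

(ii) *If $q_9\ne0$ and, for all $x$,*

$$\mathbf E\phi_1^3(X)=\mathbf E\phi_1^2(X)\phi(X,x)=\mathbf E\phi_1(X)\phi^2(X,x)=\mathbf E\phi^3(X,x)=0,$$

*then the same bound holds with $q_9$ in place of $q_{13}$ and without the term $\beta_3^2/\sigma^6$.*

Götze (1979) obtained the rate $\mathscr O(N^{-1+\varepsilon})$ for kernels of infinite rank. For quadratic forms of sums of random vectors, the rate $\mathscr O(N^{-1})$ was proved by Bentkus and Götze (1997b) in dimension at least nine and by Götze and Zaitsev (2014) in dimension at least five. Naumov, Samsonov, Spokoiny and Ulyanov (2026) give dimension-free bounds for balls when the rank is at least five. These results on quadratic forms need a fourth moment of the norm and do not cover general kernels. Zubayraev (2011) obtained power-type dependence on thirteen eigenvalues for U-statistics. Liu, Liu, Shao, Shi and Xu (2026) found the sharp rates under a third moment alone, using lemmas from BG. We do not address whether nine can be lowered in Theorem 1.1.

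The proof in BG fills most of a 68-page paper and refers to a preprint for a case analysis of another 20 pages. It treats small and large frequencies separately. So do we, with the following simplifications.

For small frequencies we do not compare the sample with a Gaussian one directly. One Lindeberg replacement takes us to a Lévy process which has the same first three moments, up to a truncation, and half of whose variance is Gaussian. Multiply its Lévy measure by $\theta\in[0,1]$, keeping the covariance fixed. The Edgeworth expansion is then the tangent line at $\theta=0$, and the remainder is a single second derivative. We bound it by integrating out the Gaussian half exactly. This replaces the second order Bergström expansion and its case analysis. It also produces $t^4$ where BG have $t^6$, which is why $q_{13}$ and $\beta_3^2$ disappear.

For large frequencies, Jensen's inequality bounds the characteristic function by an average of explicit sums over $\mathbb Z^9$. For these sums the multiplicative inequality comes from the triangle inequality on the torus. Random selections, exceptional events and the auxiliary central limit theorem of BG are not needed.

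Several ideas are borrowed. The symmetrization in Section 3 is the Weyl-type inequality of Götze (1979). The use of a multiplicative inequality and its integration over level sets (Lemma 4.2) are due to Bentkus and Götze (1997a, b). From BG we take the grouping into sums of length $m$ and the conditioning on all but one block, and our use of Jensen's inequality is modelled on their Lemma 6.5. Nondegeneracy conditions in terms of determinants occur in Götze and Ulyanov (2000) and Zubayraev (2011). Infinitely divisible laws were applied to quadratic forms by Bentkus, Götze and Zaitsev (1997), and lattice sums by Götze and Zaitsev (2014). Matching moments with a law that has a Gaussian component is familiar from random matrices [Erdős et al. (2010)] and from Zhilova (2020). Estimating a third moment by the second and the fourth also saves an eigenvalue in Naumov et al. (2026). No result of these papers is used below.

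Section 2 derives Theorem 1.1 from three estimates for Fourier transforms. Large frequencies are treated in Sections 3 and 4, and small frequencies in Sections 5 and 6.

## 2. Notation and proof of Theorem 1.1

By homogeneity let $\sigma=1$, so that $|q_9|\le1/3$. With $[\cdot]$ denoting the integer part, put

$$q=|q_9|/2,\qquad m=[\beta_4+\gamma_3+\gamma_{2,2}]+1,\qquad n=N/m,$$

$$\varkappa=\varkappa(t)=\min\{1,|t|^{-9/2}\},\qquad \varepsilon=\varepsilon(t)=(t^2+t^4)/n .$$

We write $A\ll B$ if $|A|\le cB$, and $A\ll_qB$ if $|A|\le q^{-c}B$. Since $\gamma_3\ge1$, Theorem 1.1 amounts to $\Delta_N\ll_q1/n$. From now on we use only that $m$ is an integer and

$$\sigma=1,\qquad |q_9|\ge q>0,\qquad \beta_4+\gamma_3+\gamma_{2,2}\le m. \tag{2.1}$$

The $L^s$-norm of a random variable is $\|\cdot\|_s$. The operator and Hilbert–Schmidt norms of a matrix are $|A|$ and $|A|_2$. The symbol $\mathbf E_Z$ denotes integration over $Z$ alone.

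**LEMMA 2.1.** *For all $t$,*

$$\hat F_0(t)\ll_q\varkappa,\qquad \hat F_1(t)\ll_q\varkappa\sqrt\varepsilon. \tag{2.2}$$

*There is a constant $c_1$ such that, for $n\ge q^{-c_1}$,*

$$\hat F(t)-\hat F_0(t)-\hat F_1(t)\ll_q\varkappa\varepsilon\quad\text{if }|t|\le\sqrt n, \tag{2.3}$$

$$\int_{\sqrt n}^n|\hat F(t)|\frac{dt}t\ll_q\frac1n. \tag{2.4}$$

PROOF OF THEOREM 1.1. Fourier inversion and (2.2) give $F_0'\ll_q1$ and $|F_1|+|F_1'|\ll_qn^{-1/2}$. If $n<q^{-c_1}$, then $\Delta_N\ll_q1+n^{-1/2}\ll_q1/n$. Otherwise we use Esseen's smoothing inequality [Feller (1971), Section XVI.3],

$$\Delta_N\ll\int_0^n|\hat F-\hat F_0-\hat F_1|\frac{dt}t+\frac1n\sup_x|F_0'(x)+F_1'(x)|.$$

The integral over $[0,\sqrt n]$ is $\ll_q1/n$ by (2.3), since $9/2>4$. The integral over $[\sqrt n,n]$ is $\ll_q1/n$ by (2.2) and (2.4). □

*Reduction to a finite space.* It is enough to prove Lemma 2.1 for finite $\mathscr X$. Indeed, take increasing finite $\sigma$-fields $\mathscr B_k$ such that $\phi_1$ and $\phi$ are measurable with respect to their limit and its square. Replace $\phi_1$ and $\phi$ by their conditional expectations given $\mathscr B_k$ and $\mathscr B_k\otimes\mathscr B_k$. The new kernels are degenerate and converge in $L^2$. By Jensen's inequality, $\beta_4,\gamma_3,\gamma_{2,2}$ do not increase. After normalization to $\sigma=1$, condition (2.1) therefore holds for large $k$ with the same $q$ and $m$.

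Realize $T_0=\frac12I_2(\phi)+I_1(\phi_1)$ and $\phi(x,G)=I_1(\phi(x,\cdot))$ as Wiener–Itô integrals of one isonormal process on $L^2(\mu)$. Then the approximations to $T$, $T_0$ and $\phi_1(X)+\phi(X,G)$ converge in $L^2$. The last ones are bounded in $L^4$ and hence converge in $L^3$. Thus the three transforms converge pointwise, and (2.2)–(2.4) pass to the limit.

For finite $\mathscr X$, choose an orthonormal eigenbasis $e_1,\dots,e_d$ of the space of centered functions, and identify $X$ with $(e_1(X),\dots,e_d(X))$. Then $X$ has mean zero and covariance $I$, the vector $G$ is standard normal in $\mathbb R^d$, the matrix $Q$ is diagonal, and

$$\phi(x,y)=\langle Qx,y\rangle,\qquad\phi_1(x)=\langle a,x\rangle,\qquad|Q|_2=1,\qquad\gamma_{2,2}=\mathbf E|QX|^4 .$$

No constant below depends on $d$.

*Moment inequalities.* Call a random vector $Y$ *admissible* if it has mean zero and covariance $I$, and

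$$\|\langle v,Y\rangle\|_s\le6\,\|\langle v,X\rangle\|_s\qquad\text{for all }v\in\mathbb R^d\text{ and }s=3,4.$$

Mixtures of admissible laws are admissible. Independent admissible vectors $Y,Y'$ satisfy

$$\mathbf E\langle a,Y\rangle^4+\mathbf E|QY|^4+\mathbf E|\langle QY,Y'\rangle|^3\ll m. \tag{2.5}$$

For the second term use $3|Qy|^4=\mathbf E\langle QG,y\rangle^4$, and for the third apply the definition twice.

For a sum $S$ of independent centered real variables $y_j$, the inequality of Rosenthal (1970) states that

$$\mathbf E|S|^s\ll(\mathbf ES^2)^{s/2}+\sum\mathbf E|y_j|^s,\qquad s=3,4. \tag{2.6}$$

Put $\Psi(y)=\min\{|y|^3,|y|^4\}$. This function satisfies $\Psi(y+y')\ll\Psi(y)+\Psi(y')$ and

$$\mathbf E\Psi(S)\ll(\mathbf ES^2)^2+\sum\mathbf E|y_j|^3. \tag{2.7}$$

To see (2.7), write $S=S'+S''$, where $S'$ is the centered sum of the $y_j\mathbf 1\{|y_j|\le1\}$. Then $\Psi(S)\ll|S'|^4+|S''|^3$. Apply (2.6) to both terms, noting that $v=\mathbf E|S''|^2$ is at most $\min\{\mathbf ES^2,\sum\mathbf E|y_j|^3\}$ and that $v^{3/2}\le v+v^2$.

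## 3. Bounds for characteristic functions

The following result gives (2.4). It will also be used in Section 5.

**THEOREM 3.1.** *Let $n\ge q^{-c_1}$ and let $Y$ be admissible. There is a function $\varkappa_Y$ with the following properties. If $k\ge N/6$ and $(Y_j,g_j)$, $j\le k$, are independent pairs with $Y_j$ distributed as $Y$ and $g_j$ real, then*

$$\Big|\mathbf E\,\mathrm e\Big\{\frac tN\sum_{i<j\le k}\langle QY_i,Y_j\rangle+\sum_{j\le k}g_j\Big\}\Big|\le\varkappa_Y(t). \tag{3.1}$$

*Moreover,*

$$\varkappa_Y(t)\ll_q\varkappa(t)\quad\text{for }|t|\le\sqrt n,\qquad\int_{\sqrt n}^n\varkappa_Y(t)\frac{dt}t\ll_q\frac1n. \tag{3.2}$$

Let $U=m^{-1/2}\sum_{j\le m}(Y_j-\overline Y_j)$, where all $2m$ vectors are independent copies of $Y$. Let $\mathbf U=(U_1,\dots,U_9)$ and $\mathbf V=(V_1,\dots,V_9)$ consist of eighteen independent copies of $U$. Define the $9\times9$ matrix $A$ by $A_{ji}=\langle QU_i,V_j\rangle$.

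**LEMMA 3.2.** *There are $K\ge1$ and $p>0$, depending only on $q$, such that $K+1/p\ll_q1$ and the event*

$$|A|\le K,\qquad|A^{-1}|\le K \tag{3.3}$$

*has probability at least $2p$.*

PROOF. Two applications of (2.6) give

$$\mathbf E|A_{11}|^3\ll\mathbf E|QU|^3+m^{-1/2}\mathbf E|QY|^3+m^{-1}\mathbf E|\langle QY,\overline Y\rangle|^3\ll1.$$

Here we used (2.5), together with $\mathbf E|QU|^4\ll1+m^{-1}\mathbf E|QY|^4$ and $(\mathbf E|QY|^3)^2\le\mathbf E|QY|^2\,\mathbf E|QY|^4$. Each term of $\det A$ is a product of nine independent entries, so $\|\det A\|_3\ll1$.

The $9\times9$ minors of the matrix $\mathbf U$ are orthogonal in $L^2$ and have second moment $2^9\,9!$. Hence the Cauchy–Binet formula gives

$$\mathbf E(\det A)^2=(2^9\,9!)^2\sum_{j_1<\dots<j_9}q_{j_1}^2\cdots q_{j_9}^2\ge q^{18}.$$

By Hölder's inequality, $|\det A|\ge q^9/2$ with probability at least $cq^{54}$. Since $\mathbf E|A|^2\ll1$, we lose at most half of this probability by also requiring $|A|\ll q^{-27}$. Finally, $|A^{-1}|\le|A|^8/|\det A|$. □

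Put $r=[n/18]$ and $L=pr/9$. Fix $c_1$ so large that $n\ge q^{-c_1}$ implies $L\ge1$. Then $N\ge30$ and $n\ll_qL$. Let $\vartheta\in\mathbb Z^9$ have independent coordinates with characteristic function $\exp\{-L(1-\cos y)\}$. For a nonrandom matrix $A$ define

$$\Phi_A(\tau)=\mathbf E\exp\Big\{-L\sum_{j=1}^9\big(1-\cos(\tau A\vartheta)_j\big)\Big\}.$$

PROOF OF (3.1). We show that one can take

$$\varkappa_Y(t)=\int\Phi_A(t/n)^{1/2}\,\pi(dA), \tag{3.4}$$

where $\pi$ is a probability measure on the matrices satisfying (3.3) and does not depend on $t$.

Let $\psi\ge0$ be the characteristic function of $U$, and put $\tau=t/n$. Choose two disjoint groups of $rm$ and $2rm$ indices and condition on all other pairs. Let $S_1,S_2$ be the sums of the $Y_j$ over the two groups. The exponent in (3.1) is $tN^{-1}\langle QS_1,S_2\rangle+f_1+f_2$, where $f_i$ depends only on group $i$. Write $\mathbf E_i$ for integration over group $i$. The squared modulus of the conditional expectation is at most

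$$\mathbf E_2\big|\mathbf E_1\mathrm e\{tN^{-1}\langle QS_1,S_2\rangle+f_1\}\big|^2\le\mathbf E\big|\mathbf E_2\,\mathrm e\{tN^{-1}\langle Q(S_1-\overline S_1),S_2\rangle\}\big|=\mathbf E\psi^r(\tau QS). \tag{3.5}$$

Here $\overline S_1$ is an independent copy of $S_1$, and $S=m^{-1/2}(S_1-\overline S_1)$ has characteristic function $\psi^r$.

Put $H(y,\mathbf U)=L\sum_{i\le9}(1-\cos\langle y,U_i\rangle)$. Let $\mathscr G$ be any set with $\mathbf P\{\mathbf U\in\mathscr G\}\ge p$, and let $\mathbf E_{\mathscr G}$ denote integration over $\mathbf U$ conditioned to lie in $\mathscr G$. Then $\mathbf E_{\mathscr G}H\le r(1-\psi)$, so $\psi^r\le\exp\{-\mathbf E_{\mathscr G}H\}$. For a random vector $Z$ independent of $\mathbf U$, put $J(\mathbf U)=\mathbf E_Ze^{-H(Z,\mathbf U)}$. Jensen's inequality gives

$$\mathbf E_Z\exp\{-\mathbf E_{\mathscr G}(H+\log J)\}\le\mathbf E_Z\mathbf E_{\mathscr G}\big(e^{-H}/J\big)=1.$$

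Using it once more, we obtain

$$\big(\mathbf E\psi^r(Z)\big)^{1/2}\le\exp\{\tfrac12\mathbf E_{\mathscr G}\log J\}\le\mathbf E_{\mathscr G}\big(\mathbf E_Ze^{-H(Z,\mathbf U)}\big)^{1/2}. \tag{3.6}$$

Apply (3.6) with $Z=\tau QS$. Take for $\mathscr G$ the set of those $\mathbf U$ given which (3.3) has probability at least $p$. This set has probability at least $p$ by Lemma 3.2. Since $e^{-H(y,\mathbf U)}=\mathbf E_\vartheta\,\mathrm e\{\langle y,\sum\vartheta_iU_i\rangle\}$, Fubini's theorem gives

$$\mathbf E_Ze^{-H(Z,\mathbf U)}=\mathbf E_\vartheta\psi^r(Z'),\qquad Z'=\tau Q\sum\vartheta_iU_i .$$

For fixed $\mathbf U\in\mathscr G$, apply (3.6) to $Z'$ and the set of those $\mathbf V$ for which (3.3) holds. Since $\mathbf E_\vartheta e^{-H(Z',\mathbf V)}=\Phi_A(\tau)$, the square root of (3.5) is bounded by an average of the form (3.4). □

## 4. A multiplicative inequality and its integration

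In this section we prove (3.2).

**LEMMA 4.1.** *If $A$ satisfies* (3.3) *and $L\ge1$, then for $\tau\in\mathbb R$ and $h>0$,*

$$\Phi_A(\tau)\Phi_A(\tau+h)\ll K^{18}\Big(h+\frac1{hL}\Big)^9 .$$

PROOF. Since $\Phi_A\le1$, we may assume that $hL\ge K$. Put $l=\sqrt L$. Moving the contour in the inversion formula by $\pm i/l$ gives

$$\mathbf P\{\vartheta_1=k\}\le e^{-|k|/l+L(\cosh(1/l)-1)}\int_{-\pi}^\pi e^{-L(1-\cos y)}dy\ll l^{-1}e^{-|k|/l}.$$

Let $|y|_*$ be the distance from $y$ to $2\pi\mathbb Z^9$. Then $L\sum(1-\cos y_j)\ge2\pi^{-2}L|y|_*^2\ge l|y|_*-c$, and therefore

$$\Phi_A(\tau)\ll l^{-9}\sum_{u\in\mathbb Z^9}\exp\{-|u|/l-l|\tau Au|_*\}.$$

Multiply the sums for $\tau+h$ and $\tau$, calling their indices $u$ and $u+v$. By the triangle inequality,

$$|u|+|u+v|\ge\tfrac12(|u|+|v|),\qquad|(\tau+h)Au|_*+|\tau A(u+v)|_*\ge|hAu-\tau Av|_* .$$

We sum over $v$ by means of the elementary bound

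$$\sum_{v\in\mathbb Z^9}e^{-|v-x|/R}\ll(1+R)^9,\qquad x\in\mathbb R^9,\ R>0, \tag{4.1}$$

and obtain

$$\Phi_A(\tau)\Phi_A(\tau+h)\ll l^{-9}\sup_y\sum_{z\in y+2\pi\mathbb Z^9}\ \sum_{u\in\mathbb Z^9}\exp\Big\{-\frac{|u|}{2l}-l|hAu-z|\Big\}.$$

Put $u_z=(hA)^{-1}z$. Then $|hAu-z|\ge h|u-u_z|/K$ and $|u|\ge|z|/(hK)-|u-u_z|$. As $hL\ge K$, it follows that

$$\frac{|u|}{2l}+l|hAu-z|\ge\frac{|z|}{2Khl}+\frac{hl}{2K}|u-u_z| .$$

By (4.1) the product is $\ll l^{-9}(1+Khl)^9(1+K/(hl))^9$. This proves the lemma, since $2/l\le h+1/(hL)$. □

**LEMMA 4.2.** *Let $C,n\ge1$. Suppose that $\varphi:[0,\infty)\to[0,1]$ is continuous, $\varphi(0)=1$, and*

$$\varphi(t)\varphi(t+h)\le C(1/h+h/n)^{9/2}\qquad\text{for }t\ge0,\ h>0. \tag{4.2}$$

*Then $\int_{\sqrt n}^n\varphi(t)\,dt/t\ll C/n$.*

PROOF. For $0<\lambda<1$ put $E=\{t:\varphi(t)>\lambda\}$ and $\delta=2(C/\lambda^2)^{2/9}$. By (4.2), the distance between two points of $E$ is less than $\delta$ or greater than $n/\delta$. Thus $E$ has measure at most $\delta$ in any interval of length $n/\delta$. If $\delta\le\sqrt n$, then $E\cap[\sqrt n,n]\subset[n/\delta,n]$ because $0\in E$. Hence

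$$\int_{E\cap[\sqrt n,n]}\frac{dt}t\le\sum_{1\le j\le\delta}\frac\delta{jn/\delta}\le\frac{\delta^2(1+\log\delta)}n .$$

If $\delta>\sqrt n$, the last bound holds trivially. Now integrate over $\lambda\in(0,1)$, using $\delta^2=4C^{4/9}\lambda^{-8/9}$. □

PROOF OF (3.2). By Lemma 4.1 and $n\ll_qL$, the even function $\varphi(t)=\Phi_A(t/n)^{1/2}$ satisfies (4.2) with $C\ll_q1$. The case $t=0$ of (4.2) gives $\varphi\ll_q\varkappa$ on $[-\sqrt n,\sqrt n]$, and Lemma 4.2 bounds the integral. It remains to average over $A$ as in (3.4). □

## 5. Comparison with an infinitely divisible law

Fix $t$ and write

$$B=tQ,\qquad b=ta,\qquad\xi=X/\sqrt N,\qquad\rho_j(z)=e^z-\sum_{k\le j}z^k/k! .$$

If $\sqrt N\zeta$ and $\sqrt N\zeta'$ are independent and admissible, then (2.5) gives

$$\mathbf E\langle b,\zeta\rangle^4+\mathbf E|B\zeta|^4\ll\varepsilon/N,\qquad\mathbf E|\langle B\zeta,\zeta'\rangle|^3\ll\varepsilon/N^2. \tag{5.1}$$

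In the rest of this section, $n\ge q^{-c_1}$ and $|t|\le\sqrt n$.

A *summand* is a random pair $(\zeta,\delta)\in\mathbb R^d\times\mathbb R$ such that $\sqrt N\zeta$ is admissible, $\mathbf E\delta=0$, $\mathbf E\delta\zeta=0$ and $\mathbf E\delta^2\le\varepsilon/N$. Given $N$ or $N-1$ i.i.d. summands $(\zeta_j,\delta_j)$, put

$$W=\sum_{i<j}\langle B\zeta_i,\zeta_j\rangle+\sum_j\big(\langle b,\zeta_j\rangle+\delta_j\big),\qquad\Lambda(y)=\Big\langle b+B\sum_j\zeta_j,\,y\Big\rangle. \tag{5.2}$$

For example, $N$ copies of $(\xi,0)$ give $W=tT$. Adjoining a summand $(\zeta,\delta)$ increases $W$ by $\Lambda(\zeta)+\delta$.

**LEMMA 5.1.** *Let $(\zeta,\delta)$ be a summand independent of those in* (5.2), *possibly with a different law. Put $\Lambda=\Lambda(\zeta)$ and $\chi=\mathbf 1\{|B\zeta|\le1\}$. Then $\mathbf E\Psi(\Lambda)\ll\varepsilon/N$, and*

$$\mathbf E\,\mathrm e\{W\}\big(\mathrm e\{\Lambda+\delta\}-1+\Lambda^2/2+i\Lambda^3/6\big)\ll_q\varkappa\varepsilon/N, \tag{5.3}$$

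$$\big|\mathbf E\,\mathrm e\{W\}\Lambda^3(1-\chi)\big|+\big|\mathbf E\,\mathrm e\{W\}\rho_3(2i\Lambda)\chi\big|\ll_q\varkappa\varepsilon/N. \tag{5.4}$$

PROOF. Split the indices into five blocks of size at least $N/6$. Accordingly, $\Lambda=\Lambda_0+\dots+\Lambda_5$, where $\Lambda_0=\langle b,\zeta\rangle$ and $\Lambda_k$ is the sum of $\langle B\zeta_j,\zeta\rangle$ over block $k$. Put $M=\max_k|\Lambda_k|$. Applying (2.7) given $\zeta$, and then (5.1), we get

$$\mathbf E\Psi(M)\ll\mathbf E\langle b,\zeta\rangle^4+\mathbf E|B\zeta|^4+N\,\mathbf E|\langle B\zeta_1,\zeta\rangle|^3\ll\varepsilon/N .$$

This proves the first assertion.

Suppose that $\Xi$ is a function of $(\zeta,\delta)$ and of at most four of the $\Lambda_k$. Some block does not enter $\Xi$. Conditioning on everything outside this block and using Theorem 3.1, we obtain

$$\mathbf E\,\Xi\,\mathrm e\Big\{W+\sum s_k\Lambda_k\Big\}\ll_q\varkappa\,\mathbf E|\Xi|\qquad\text{for all real }s_0,\dots,s_5. \tag{5.5}$$

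For $1\le j\le3$, Taylor's formula and telescoping give

$$\rho_j(i\Lambda)=\frac{(i\Lambda)^j}{(j-1)!}\int_0^1(1-s)^{j-1}\sum_{k=0}^5\big(\mathrm e\{s\Lambda_k\}-1\big)\,\mathrm e\{s(\Lambda_0+\dots+\Lambda_{k-1})\}\,ds.$$

After $\Lambda^j$ is multiplied out, (5.5) applies to every term. So, for $\Xi$ depending only on $(\zeta,\delta)$,

$$\mathbf E\,\Xi\,\mathrm e\{W\}\rho_j(i\Lambda)\ll_q\varkappa\,\mathbf E|\Xi|M^j\min\{M,1\}, \tag{5.6}$$

and likewise with $2\Lambda$ in place of $\Lambda$. This bounds the second term in (5.4). For the first, multiply out $\Lambda^3$ and use (5.5) together with $M^3(1-\chi)\le\Psi(M)+|B\zeta|^4$.

The bracket in (5.3) equals

$$(i\Lambda+i\delta-\delta\Lambda)+\rho_3(i\Lambda)+i\delta\rho_1(i\Lambda)+\mathrm e\{\Lambda\}\rho_1(i\delta).$$

The first term vanishes on integration over $(\zeta,\delta)$. The next two are covered by (5.6), since $|\delta|M\min\{M,1\}\le\delta^2+\Psi(M)$. The last is covered by (5.5), since $|\rho_1(i\delta)|\le\delta^2$. □

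*The Lévy process.* From now on $\chi=\mathbf 1\{|B\xi|\le1\}$. Define a finite measure $\Pi$ by $\int h\,d\Pi=\frac N8\mathbf Eh(2\xi)\chi$. The factors $2$ and $1/8$ are chosen so that

$$\Sigma:=\int yy^{\mathsf T}\,\Pi(dy)\le\tfrac12I,\qquad\int\langle v,y\rangle^3\,\Pi(dy)=N\,\mathbf E\langle v,\xi\rangle^3\chi. \tag{5.7}$$

For $0\le\theta\le1$, let $Z(s)$ be the centered Lévy process with Lévy measure $\theta\Pi$ and Brownian covariance $I-\theta\Sigma$. Then $Z=Z(1)$ has covariance $I$. Define

$$W_\theta=\int_0^1\langle b+BZ(s-),dZ(s)\rangle,\qquad f(\theta)=\mathbf E\,\mathrm e\{W_\theta\}.$$

By Itô's formula, $\mathrm e\{W_\theta\}=g(Z,\Omega)$, where

$$g(z,\omega)=\mathrm e\{\tfrac12\langle Bz,z\rangle+\langle b,z\rangle-\omega\},\qquad\Omega=\tfrac12\operatorname{tr}B(I-\theta\Sigma)+\tfrac12\sum_{\text{jumps }y}\langle By,y\rangle .$$

In particular, $f(0)=\hat F_0(t)$.

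Cutting $[0,1]$ into $N$ equal intervals puts $W_\theta$ in the form (5.2), with i.i.d. copies of

$$\zeta=Z(1/N),\qquad\delta=\int_0^{1/N}\langle BZ(s-),dZ(s)\rangle. \tag{5.8}$$

This pair is a summand. Indeed, the Itô isometry gives $\mathbf E\delta=0$, $\mathbf E\delta\zeta=0$ and $\mathbf E\delta^2=t^2/(2N^2)$. Further, $\zeta$ is a Gaussian vector with covariance at most $I/N$, plus a centered sum of a Poisson number of copies of $2\xi\chi$. This number has mean at most $1/8$ and $L^4$-norm at most $1$. By the triangle inequality, $\|\langle v,\zeta\rangle\|_s\le(2+4)\|\langle v,\xi\rangle\|_s$ for $s=3,4$.

To differentiate $f$, introduce the operators

$$\mathscr T_yh(z,\omega)=h\big(z+y,\omega+\tfrac12\langle By,y\rangle\big),\qquad\mathscr R_y=\mathscr T_y-\sum_{k=0}^2\frac1{k!}\,\partial_s^k\mathscr T_{sy}\Big|_{s=0},\qquad\mathscr D=\int\mathscr R_y\,\Pi(dy).$$

They commute with translations. If $h$ is smooth and all its derivatives grow at most polynomially, then

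$$\frac d{d\theta}\mathbf Eh(Z,\Omega)=\mathbf E\,\mathscr Dh(Z,\Omega). \tag{5.9}$$

Indeed, for $h=\mathrm e\{\langle v,z\rangle+u\omega\}$ we have $\mathscr Dh=\lambda h$ with $\lambda=\mathscr Dh(0,0)$, and the Lévy–Khintchine formula reads

$$\mathbf Eh(Z,\Omega)=\exp\{-\tfrac12|v|^2+\tfrac i2u\operatorname{tr}B+\theta\lambda\}.$$

The integrated form of (5.9) follows for smooth $h$ of compact support by Fourier inversion. It extends to general $h$ by truncation, because each moment of $(Z,\Omega)$ is bounded uniformly in $\theta$.

**LEMMA 5.2.** *We have $|\hat F(t)-f(1)|+|\hat F_1(t)-f'(0)|\ll_q\varkappa\varepsilon$.*

PROOF. Let $(\zeta,\delta)$ be the pair (5.8) for $\theta=1$. Form (5.2) from $N$ i.i.d. summands, each of which is a copy of $(\zeta,\delta)$ with probability $s$ and of $(\xi,0)$ otherwise. Then $\mathbf E\,\mathrm e\{W\}$ is a polynomial in $s$, equal to $\hat F(t)$ at $0$ and to $f(1)$ at $1$. Its derivative is

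$$N\,\mathbf E\,\mathrm e\{W\}\big(\mathrm e\{\Lambda(\zeta)+\delta\}-\mathrm e\{\Lambda(\xi)\}\big),$$

where $W$ and $\Lambda$ are now formed from $N-1$ summands. Apply (5.3) to both terms. The quadratic terms cancel. By (5.7), the cubic terms leave only $\frac i6\mathbf E\,\mathrm e\{W\}\Lambda^3(\xi)(1-\chi)$, which is bounded in (5.4). So the derivative is $\ll_q\varkappa\varepsilon$.

Next let $\theta=0$ and $\Lambda=\langle b+BZ,\xi\rangle$. Since $\mathscr T_yg=g\,\mathrm e\{\langle b+Bz,y\rangle\}$, formulas (5.9) and (1.3) give

$$f'(0)=\frac N8\,\mathbf E\,\mathrm e\{W_0\}\rho_2(2i\Lambda)\chi,\qquad\hat F_1(t)=\frac N6\,\mathbf E\,\mathrm e\{W_0\}(i\Lambda)^3 .$$

As $\rho_2(2i\Lambda)=\frac86(i\Lambda)^3+\rho_3(2i\Lambda)$, their difference is $\ll_q\varkappa\varepsilon$ by (5.4). □

## 6. Integration of the Gaussian component

It remains to prove (2.2) and to bound $f''$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, keeping $|\cdot|$ for the Hermitian norm. For $u=1$ or $u=1/2$ put

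$$g_u(z,\omega)=\mathbf Eg\big(z+\sqrt u\,G,\ \omega+\tfrac u2\operatorname{tr}B\big),\qquad R=(I-iuB)^{-1},\qquad w=R(b+Bz).$$

Note that $|R|\le1$ and $R=I+iuBR$. Computing the Gaussian integral coordinatewise, we find that $g_u$ is a constant multiple of $g\exp\{-\frac u2\langle w,b+Bz\rangle\}$, and

$$|g_u|=De^{-u|w|^2/2},\qquad D=\prod_j(1+y_j)^{-1/4},\qquad y_j=u^2t^2q_j^2. \tag{6.1}$$

Consequently,

$$\mathscr T_x\mathscr T_yg_u=g_u\exp\{\ell(x)+\ell(y)+\alpha(x,y)\},\qquad\ell=\ell_1+\ell_2, \tag{6.2}$$

where

$$\begin{aligned}\ell_1(x)&=i\langle w,x\rangle=i\langle b+Bz,x\rangle-u\langle w,Bx\rangle,\\ \ell_2(x)&=-\tfrac u2\langle RBx,Bx\rangle,\\ \alpha(x,y)&=i\langle RBx,y\rangle=i\langle Bx,y\rangle-u\langle RBx,By\rangle.\end{aligned} \tag{6.3}$$

We use the first expressions for $\ell_1$ and $\alpha$ to estimate second moments, and the second ones for higher moments.

With $J=\sum_{j>9}\log(1+y_j)$ we have $D\le(1+y_9)^{-9/4}e^{-J/4}$ and $|RB|_2^2=u^{-2}\sum y_j/(1+y_j)\le4(9+J)$. Hence

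$$D\,(1+|RB|_2)\ll_q\varkappa. \tag{6.4}$$

PROOF OF (2.2). Take $u=1$ and $(z,\omega)=(0,0)$. Then $\hat F_0(t)=g_1(0,0)$ and

$$\hat F_1(t)=\frac N6\,\mathbf E\,\partial_s^3\mathscr T_{s\xi}g_1(0,0)\Big|_{s=0}=\frac N6\,\hat F_0(t)\,\mathbf E(\ell_1^3+6\ell_1\ell_2)(\xi).$$

By the Cauchy–Schwarz inequality, (6.3) and (5.1), the last expectation is

$$\ll\|\ell_1\|_2\big(\|\ell_1\|_4^2+\|\ell_2\|_2\big)\ll|w|(1+|w|)^2\sqrt\varepsilon/N .$$

Both bounds in (2.2) now follow from (6.1) and (6.4). □

**LEMMA 6.1.** *If $n\ge q^{-c_1}$ and $\varepsilon\le1$, then $f''(\theta)\ll_q\varkappa\varepsilon$ for $0\le\theta\le1$.*

PROOF. Take $u=1/2$. Since $I-\theta\Sigma\ge I/2$, we may write $Z=Z'+\sqrt u\,G$ with $G$ independent of $(Z',\Omega)$. By (5.9),

$$f''(\theta)=\mathbf E\,\mathscr D^2g_u\big(Z',\Omega-\tfrac u2\operatorname{tr}B\big),\qquad\mathscr D^2=\frac{N^2}{64}\,\mathbf E_{x,y}\mathscr R_x\mathscr R_y,$$

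where $x,y$ are independent copies of $2\xi\chi$. Fix $(z,\omega)$. Until the last paragraph of the proof, expectations are over $x$ and $y$.

Let $r_j(x)$ be the remainder of $e^{\ell(x)}$ after its Taylor polynomial of degree $j$ in $x$. Explicitly,

$$r_0=\rho_0(\ell),\qquad r_1=\rho_1(\ell)+\ell_2,\qquad r_2=\rho_2(\ell)+\ell_2(\ell_1+\ell_2/2).$$

Substitute $e^\alpha=1+\alpha+\alpha^2/2+\rho_2(\alpha)$ in (6.2). Since $\alpha$ is bilinear,

$$\frac{\mathscr R_x\mathscr R_yg_u}{g_u}=r_2(x)r_2(y)+\alpha\,r_1(x)r_1(y)+\frac{\alpha^2}2r_0(x)r_0(y)+\rho_2(\alpha)e^{\ell(x)+\ell(y)}. \tag{6.5}$$

As $|Bx|,|By|\le2$, formulas (6.3) give $\operatorname{Re}\ell\le|w|+1$ and $\operatorname{Re}\alpha\le2$. Hence $\rho_j(\ell)\ll e^{|w|}|\ell|^j\min\{|\ell|,1\}$ and $\rho_2(\alpha)\ll|\alpha|^3$. Put

$$\nu(x)=\min\{|\ell(x)|,|\ell(x)|^2\}+|Bx|^2,\qquad V=\mathbf E\nu^2(x).$$

Then

$$r_0^2\ll e^{2|w|}\nu,\qquad r_1\ll e^{|w|}\nu,\qquad r_2\ll e^{|w|}(|\ell_1|+|\ell_2|)\nu .$$

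Moreover, $\mathbf E|\langle v,x\rangle|^2\le4|v|^2/N$ for $v\in\mathbb C^d$. Together with (5.1) and $\varepsilon\le1$, this gives

$$\mathbf E(|\ell_1|+|\ell_2|)^2\ll\frac{1+|w|^2}N,\qquad\mathbf E_y|\alpha|^2\ll\frac{\nu(x)}N,\qquad\|\alpha\|_2\ll\frac{|RB|_2}N .$$

By (6.3), either $|\alpha|\le2|\langle Bx,y\rangle|$ or $|\alpha|\le|Bx||By|$. Thus $|\alpha|^3\le8|\langle Bx,y\rangle|^3+|\alpha|\nu(x)\nu(y)$. The Cauchy–Schwarz inequality now bounds the four terms of (6.5):

$$\begin{aligned}\mathbf E|r_2(x)r_2(y)|&\ll e^{2|w|}(1+|w|^2)\,V/N,\\ \mathbf E|\alpha\,r_1(x)r_1(y)|&\ll e^{2|w|}\,|RB|_2\,V/N,\\ \mathbf E|\alpha^2r_0(x)r_0(y)|\le\mathbf E|\alpha\,r_0(x)|^2&\ll e^{2|w|}\,V/N,\\ \mathbf E\big|\rho_2(\alpha)e^{\ell(x)+\ell(y)}\big|&\ll e^{2|w|}\big(\varepsilon/N^2+|RB|_2\,V/N\big).\end{aligned}$$

Since $|\ell(x)|\le|\langle b+Bz,x\rangle|+(1+|w|)|Bx|$, we also have

$$V\ll\mathbf E_\xi\Psi(\langle b+Bz,\xi\rangle)+(1+|w|)^4\,\varepsilon/N .$$

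The factor $e^{-|w|^2/4}$ in (6.1) absorbs $e^{2|w|}$ and all powers of $|w|$. Therefore (6.4) yields

$$\mathscr D^2g_u(z,\omega)\ll_q\varkappa\,\big(N\,\mathbf E_\xi\Psi(\langle b+Bz,\xi\rangle)+\varepsilon\big).$$

Finally put $z=Z'$ and average. By the first assertion of Lemma 5.1 and by (5.1),

$$\mathbf E\Psi(\langle b+BZ',\xi\rangle)\ll\mathbf E\Psi(\langle b+BZ,\xi\rangle)+\mathbf E\langle BG,\xi\rangle^4\ll\varepsilon/N. \qquad\square$$

PROOF OF (2.3). If $\varepsilon>1$, each of $\hat F,\hat F_0,\hat F_1$ is $\ll_q\varkappa\varepsilon$, by Theorem 3.1 and (2.2). If $\varepsilon\le1$, then $f(0)=\hat F_0(t)$ and Lemmas 5.2 and 6.1 give

$$|\hat F-\hat F_0-\hat F_1|\le|\hat F-f(1)|+\sup_\theta|f''(\theta)|+|f'(0)-\hat F_1|\ll_q\varkappa\varepsilon .$$

This completes the proof of Lemma 2.1, and hence of Theorem 1.1. □
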